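# On the Memory Needed to Learn the Optimal Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commuter wants to learn how long to wait for a bus whose arrival times are independent draws from an unknown distribution. Lattimore, György and Szepesvári showed that the minimax regret over $n$ days is $\sqrt n$ up to logarithmic factors. We ask how little memory such a guarantee can use. The learner carries one of $M$ states from each day to the next. It may randomise, and it knows the horizon and the number of the current day. We prove that every such learner has worst-case regret at least a constant times
$$\max\{\,n/M,\ \ n^{2/3}M^{-1/6},\ \ \sqrt n\,\},$$
even if it sees every arrival time. For all $M$ we give an algorithm that matches this bound up to a factor $n^{o(1)}$ and sees only the arrivals that it waits for. Regret $n^{1/2+o(1)}$ therefore needs $n^{1-o(1)}$ states. In contrast, $n^{1/2+o(1)}$ states suffice to find a waiting time of the corresponding accuracy from $n$ samples. The difference is the price of having to act well while learning.

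## 1 Introduction

Every morning a commuter reaches a bus stop and picks a time $Y_t$ after which she will give up and walk. The bus arrives after time $X_t$. The ride takes time $\beta$ and the walk takes time $\omega>\beta$, so her loss on day $t$ is
$$\ell_t(Y_t)\doteq\begin{cases}X_t+\beta,&\text{if }X_t\le Y_t;\\ Y_t+\omega,&\text{otherwise.}\end{cases}$$
The $X_t$ are independent and share an unknown distribution. Write $\ell(y)\doteq\mathbb E[\ell_t(y)]$ and $\ell^*\doteq\inf_y\ell(y)$. The expected regret after $n$ rounds is
$$\mathbb E[R_n]=\sum_{t=1}^n\mathbb E[\ell(Y_t)-\ell^*].$$
In the *full information setting* the learner always sees $X_t$. In the *partial information setting* it sees $X_t$ if $X_t\le Y_t$, and otherwise learns only that $X_t>Y_t$.

Lattimore, György and Szepesvári [7] showed that the minimax regret in both settings is $\sqrt n$ up to logarithmic factors. Their algorithms keep either the past observations or a table of about $\sqrt n\log n$ weights, and they close by asking for computationally cheaper methods. One of their applications is a controller that decides when to spin down a disk, and such a device has little storage. We determine how far the storage can be reduced.

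An *$M$-state learner* begins round $t$ in a state $S_t\in\{1,\dots,M\}$, with $S_1$ fixed. It draws $Y_t$ from a distribution that depends on $S_t$. It then draws $S_{t+1}$ from a distribution that depends on $S_t$, $Y_t$ and the observation. These rules are arbitrary Markov kernels and may depend on $t,n,M,\beta$ and $\omega$. Thus the clock and the computation within a round are free, but everything remembered about the data or about earlier random choices must be held in the state. Table 1 gives the minimax regret of this class.

| Number of states | Minimax regret | Limiting factor |
|---|---|---|
| $1\le M\le n^{2/5}$ | $n/M$ | storing a good waiting time |
| $n^{2/5}\le M\le n$ | $n^{2/3}M^{-1/6}$ | storing it while gathering evidence |
| $M\ge n$ | $\sqrt n$ | sampling noise |

*Table 1: Minimax regret of $M$-state learners in either setting, in units of $\omega-\beta$. The lower bounds hold up to a universal constant and the upper bounds up to a factor $n^{o(1)}$.*

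Space was already a concern for Krishnan, Long and Vitter [6], who studied the full information problem with bounded arrival times. Their algorithm uses $O(\sqrt t)$ space and has excess loss $O(\sqrt{\log(t)/t})$ in round $t$. We know of no earlier lower bound for the waiting problem that involves memory.

Memory–regret trade-offs are known for prediction with expert advice [9, 11], but they count bits up to polylogarithmic factors. The whole of our trade-off takes place within the first $\log_2n$ bits. Bounded memory has also been studied for prediction under square loss [4] and for batched Lipschitz bandits [8].

Counting states goes back to Cover [3] and Hellman and Cover [5]; see [1] for a survey. Technically the closest work is that of Braverman, Garg and Zamir [2] on the coin problem, in the same model with a free clock. Using a geometric measure of progress, they show that the number of states needed to detect a bias $n^{-c}$ from $n$ tosses becomes polynomial beyond $c=1/3$. For our purposes a bound on the number of states is not enough. A learner can free memory by occasionally forgetting its waiting time, so we must also bound the *probability* of the states in which learning takes place.

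**Summary of Results.** Let
$$\psi(n,M)\doteq\max\{n/M,\ n^{2/3}M^{-1/6},\ \sqrt n\}.$$
The main result is a lower bound of $(\omega-\beta)\psi(n,M)/640$ for every $M$-state learner with full information (Theorem 2, Section 3.1). It needs only distributions with three atoms. A guarantee of the form $O(\sqrt n\log^cn)$, as in [7], therefore requires $\Omega(n/\log^{6c}n)$ states. With $\sqrt n$ states the regret is $\Omega(n^{7/12})$.

The proof rests on a lemma in Section 2. A machine that detects a bias $\Delta$ must spend $\Omega(\Delta^{-2})$ rounds, in expectation, in states of probability $O(\Delta)$.

Two constructions show that the exponents are exact. In Section 3 we find an $\varepsilon$-optimal waiting time, for $\varepsilon\ge2/n$, using $n^{o(1)}/\varepsilon$ states and $n^{o(1)}/\varepsilon^2$ uncensored samples (Theorem 1). In Section 4 we turn this into an $M$-state learner for the partial information setting with regret at most $(\omega-\beta)n^{o(1)}\psi(n,M)$ (Theorem 3).

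**Notation.** Subtracting $\beta$ from all losses and measuring time in units of $\omega-\beta$ divides the regret by $\omega-\beta$. Except in the statements of Theorems 2 and 3, we therefore take $\beta=0$ and $\omega=1$, so that
$$\ell(y)=\mathbb E[\min\{X,y\}]+\mathbb P\{X>y\}.$$
We allow $X=\infty$. Logarithms are natural unless marked otherwise, and a power of two may have a negative exponent.

## 2 Structure of the Problem

We need two facts about the loss and one about finite memory. The former are variants of Lemma 2 and Corollary 1 of [7].

**Lemma 1.** *For every arrival distribution the following hold.*

1. *If $0\le y\le z<\infty$, then*
$$\ell(z)-\ell(y)=\mathbb E[\min\{X,z\}-\min\{X,y\}]-\mathbb P\{y<X\le z\}\le z-y-\mathbb P\{y<X\le z\}.$$
2. *The loss attains its minimum on every compact interval, and $\min_{[0,H]}\ell\le\ell^*+e^{-H}$ for all $H>0$.*

*Proof.* Part 1 follows from the formula for $\ell$. That formula also shows that $\ell$ is lower semicontinuous, so the minima exist.

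Let $Y=\max\{H-E,0\}$, where $E$ is a standard exponential variable. For $0<x\le H$,
$$\mathbb E[\min\{x,Y\}]+\mathbb P\{Y<x\}=\int_0^x(1-e^{s-H})\,ds+e^{x-H}=x+e^{-H}.$$
The left side equals $H+e^{-H}$ for $x>H$ and vanishes for $x=0$. Hence $\mathbb E[\ell(Y)]\le\mathbb E[\min\{X,H\}]+e^{-H}\le\ell(z)+e^{-H}$ for every $z\ge H$, which gives Part 2. □

Now let $\sigma$ be a uniformly random sign. For a random variable $Z$ with finitely many values, let $\mathrm{TV}(Z)$ be the total variation distance between its distributions given $\sigma=1$ and given $\sigma=-1$. Values of probability zero are discarded throughout.

**Lemma 2.** *Let $0<\Delta\le1/2$, and let $P_1,P_{-1}$ be distributions on a finite set such that*
$$|P_1(x)-P_{-1}(x)|\le\Delta\,(P_1(x)+P_{-1}(x))\quad\text{for all }x.$$
*Given $\sigma$, let $X_1,X_2,\dots$ be independent with distribution $P_\sigma$. Let $S_1$ be constant, and let $S_{t+1}$ be a finite-valued function of $t$, $S_t$, $X_t$ and fresh randomness. Put $\pi_t(s)\doteq\mathbb P\{S_t=s\}$. If $\mathrm{TV}(S_\tau)\ge1/2$ for some $\tau\le n$, then*
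$$\sum_{t=1}^{n}\sum_s\pi_t(s)\,\mathbb 1\{\pi_t(s)\le4\Delta\}\ \ge\ \frac1{64\Delta^2}.$$

The proof uses a measure of information that cannot grow at a likely state. For an event $A$ and $\theta\in[-1,1]$ define
$$G_\theta(A)\doteq\mathbb E[(\sigma-\theta)\mathbb 1_A]-\tfrac12\mathbb P(A)(1-\mathbb P(A)).$$
Let $\Psi_Z(\theta)$ be the maximum of $G_\theta(A)$ over the events determined by $Z$, and let
$$\Phi(Z)\doteq\int_{-1}^1\Psi_Z(\theta)\,d\theta.$$
Geometrically, we touch the ROC curve of $Z$ from above with a family of parabolas. This device is borrowed from the sliding-paraboloid proofs of the Alexandrov–Bakelman–Pucci estimate.

**Lemma 3.** *The potential $\Phi$ has the following properties.*

1. *If $Z$ is constant, then $\Phi(Z)=1/2$. If $\mathrm{TV}(Z)\ge1/2$, then $\Phi(Z)\ge1/2+1/64$.*
2. *If $Z'$ is a function of $Z$ and fresh randomness, then $\Phi(Z')\le\Phi(Z)$.*
3. *Suppose $Z'$ is obtained by splitting one value of $Z$, of probability $\pi$, into several values. Suppose also that the conditional means of $\sigma$ given these values lie in an interval of length $D$. Then*
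$$\Phi(Z')-\Phi(Z)\le\tfrac14\pi D^2\,\mathbb 1\{\pi\le2D\}.$$

*Proof.* The empty event and the sure event give $\Psi_Z(\theta)\ge\max\{0,-\theta\}$, with equality when $Z$ is constant. If $\mathrm{TV}(Z)\ge1/2$, then some event $A$ determined by $Z$ has $\mathbb E[\sigma\mathbb 1_A]\ge1/4$. For this event,
$$G_\theta(A)-\max\{0,-\theta\}\ge1/8-|\theta|.$$
Integrating over $|\theta|\le1/8$ proves Part 1.

For Part 2, let $A$ be determined by $Z'$ and put $f(z)=\mathbb P(A\mid Z=z)$. Then
$$G_\theta(A)=\mathbb E[(\sigma-\theta-\tfrac12)f(Z)]+\tfrac12(\mathbb E[f(Z)])^2.$$
This is convex in $f$. Its maximum over $[0,1]$-valued functions is therefore attained at a $\{0,1\}$-valued function, and so equals $\Psi_Z(\theta)$.

For Part 3, fix for each $\theta$ an event $A_\theta$ that attains $\Psi_{Z'}(\theta)$, and let $u(\theta)=\mathbb P(A_\theta)$. Adding the optimality inequalities at two values of $\theta$ shows that $u$ is non-increasing. Therefore $\xi(\theta)\doteq\theta+1/2-u(\theta)$ satisfies
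$$\xi(\theta_2)-\xi(\theta_1)\ge\theta_2-\theta_1\qquad\text{for }\theta_1\le\theta_2.\tag{1}$$

Suppose that $\delta(\theta)\doteq\Psi_{Z'}(\theta)-\Psi_Z(\theta)>0$. Then $A_\theta$ includes some of the new values and omits others. Let the included values have total probability $p$, and let $m$ be the conditional mean of $\sigma$ on them. Define $p'$ and $m'$ likewise for the omitted values, so that $p+p'=\pi$.

Removing the included values from $A_\theta$ gives an event determined by $Z$, and so does adding the omitted ones. Computing the change in $G_\theta$ in the two cases gives
$$0<\delta(\theta)\le p\,\big(m-\xi(\theta)-p/2\big),\qquad 0<\delta(\theta)\le p'\,\big(\xi(\theta)-m'-p'/2\big).\tag{2}$$
Dividing by $p$ and $p'$ respectively and adding, we obtain
$$0<\frac{4\delta(\theta)}{\pi}\le\delta(\theta)\Big(\frac1p+\frac1{p'}\Big)\le m-m'-\frac\pi2\le D-\frac\pi2.$$
Thus $\pi\le2D$ and $\delta(\theta)\le\pi D/4$.

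By (2) we also have $m'<\xi(\theta)<m$, so $\xi(\theta)$ lies in the given interval of length $D$. By (1), the set on which $\delta>0$ then has diameter at most $D$. Integrating $\delta$ completes the proof. □

*Proof (of Lemma 2).* Let $m=\mathbb E[\sigma\mid S_t=s]$ and $b(x)=(P_1(x)-P_{-1}(x))/(P_1(x)+P_{-1}(x))$. By Bayes' rule,
$$\mathbb E[\sigma\mid S_t=s,X_t=x]=\frac{m+b(x)}{1+mb(x)}.$$
Since $|b(x)|\le\Delta$, these numbers lie in an interval of length $2\Delta(1-m^2)/(1-m^2\Delta^2)\le2\Delta$.

Pass from $S_t$ to $(S_t,X_t)$ by splitting one state at a time. Parts 2 and 3 of Lemma 3 give
$$\Phi(S_{t+1})\le\Phi((S_t,X_t))\le\Phi(S_t)+\Delta^2\sum_s\pi_t(s)\mathbb 1\{\pi_t(s)\le4\Delta\}.$$
Sum over $t<\tau$ and apply Part 1. □

## 3 Full Information Setting

We first ignore the regret and ask only for a good waiting time at the end. Naming the answer takes about $1/\varepsilon$ states, and learning it takes about $1/\varepsilon^2$ samples. The next theorem comes close to both figures at once. Let $H$ be the smallest power of two with $H\ge\log n$.

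**Theorem 1.** *There are universal constants $C_0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $\varepsilon\in[1/n,1/2]$ and $\Gamma\doteq\lceil\exp(C_0\sqrt{\log n\log\log n})\rceil$. Given a free clock, the routine* Search$(\varepsilon)$ *of Algorithm 1 uses at most $\Gamma/\varepsilon$ states and $\Gamma/\varepsilon^2$ samples. For every distribution on $[0,\infty]$, with probability at least $1-n^{-2}$ its output $\hat y\in(0,H]$ satisfies*

1. *$\ell(\hat y)\le\min_{[0,H]}\ell+\varepsilon$;*
2. *$\hat y\ge y^\circ$ for every minimiser $y^\circ$ of $\ell$ on $[0,H]$.*

The second property will let us handle censoring. The algorithm descends a tree of intervals. It has no room to keep loss estimates during recursive calls, so it keeps only their residues modulo a small number. It recomputes everything else when needed, in the manner of Savitch [10].

**The tree.** Let $d=\lceil\sqrt{\log n/\log\log n}\rceil$, and let $Q$ be the power of two in $(40d,80d]$. Let $B$ be the smallest power of two with $B^d\ge2HQ^d/\varepsilon$. Put
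$$\gamma=H/B^d,\qquad w_h=\gamma B^h,\qquad\lambda_h=\gamma Q^h,\qquad\Lambda=240H\log n.$$
Note that $\lambda_d\le\varepsilon/2$.

The root is $[0,H]$ and has height $d$. A node of height $h$ is a closed interval of length $w_h$. If $h\ge1$, its children are its $B$ equal closed subintervals. Write $r_I$ for the right endpoint of $I$. For a child $J$ of a node $I$ of height $h$, define
$$v(J)=\min_J\ell-\ell(r_I),\qquad e(J)=\ell(r_J)-\ell(r_I),\qquad p(J)=\mathbb P\{r_J<X\le r_I\}.$$

Call $J$ *optimal* if it contains a minimiser of $\ell$ on $I$, and *light* if $p(J)\le4w_h$. If $y\in J$ is such a minimiser, then Lemma 1 gives $0\le\ell(r_I)-\ell(y)\le w_h-p(J)$. So optimal children satisfy $p(J)\le w_h$.

A *scale* is a power of two in $[\gamma,H]$. An *$\eta$-reading of $x$ at scale $\lambda$* is the residue modulo $Q$ of an integer within distance $\eta$ of $x/\lambda$.

**The primitives.** Only two routines look at the data, and each call uses fresh samples. In both, $J$ is a child of a node $I$ of height $h$.

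Screen$(J)$ takes $N=\lceil\Lambda/w_h\rceil$ samples and accepts if at most $2Nw_h$ of them lie in $(r_J,r_I]$. A capped counter with at most $6\Lambda$ states suffices. The call *errs* if it rejects an optimal child or accepts a child that is not light. By Chernoff's bounds this has probability at most $e^{-\Lambda/3}\le n^{-6}$.

Edge$(J,\lambda)$ takes $N$ samples, where $N$ is the smallest power of two with $N\ge\Lambda(w_h/\lambda^2+1/\lambda)$. Both $N$ and $N\lambda$ are positive integers. For each sample it rounds $\min\{X,r_I\}-\min\{X,r_J\}$ to an adjacent integer $U$, at random and without bias. It then adds
$$V=\mathbb 1\{r_J<X\le r_I\}-U$$
to a sum $\Sigma$, which it stores modulo $N\lambda Q$. It returns $\lfloor\Sigma/(N\lambda)+1/2\rfloor$ modulo $Q$, which the stored value determines.

This call *errs* if $J$ is light and the output is not a 1-reading of $e(J)$ at scale $\lambda$. We have $\mathbb E[V]=e(J)$ and $|V|\le H$. For light $J$ we also have $\mathbb E[V^2]\le H\,\mathbb E|V|\le5Hw_h$. By Bernstein's inequality the probability of an error is at most
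$$\mathbb P\{|\Sigma/N-e(J)|>\lambda/2\}\le2\exp\Big(-\frac{N\lambda^2}{40H(w_h+\lambda)}\Big)\le2n^{-6}.$$

Since $\lambda\ge\gamma$, either primitive uses at most
$$4Q\Lambda B^h\ \text{ states}\qquad\text{and}\qquad4\Lambda B^h/\gamma\ \text{ samples}.\tag{3}$$

**Algorithm 1** Search with residues

```
Read(J, λ):
    if J is a leaf then z ← 0 else z ← Read(Select(J), λ)
    return z + Edge(J, λ) modulo Q

Compare(J, P):                  // children of a node of height h
    for λ = H, H/2, ..., λ_{h-1} do
        z ← Read(J, λ) − Read(P, λ), represented in (−Q/2, Q/2]
        if z > 4d then return "worse"
        if z < −4d then return "better"
    return "tie"

Select(I):
    P ← rightmost child of I
    for each child J of I do
        if Screen(J) accepts and Compare(J, P) = "better" then P ← J
    for each child J of I, from right to left, do
        if Screen(J) accepts and Compare(J, P) ≠ "worse" then return J
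    return P

Search(ε):
    I ← [0, H]
    repeat d times: I ← Select(I)
    return the right endpoint of I
```

**Lemma 4.** *Suppose that no call to a primitive errs. Let $I$ have height $h\ge1$, and let $J$ and $P$ be light children of $I$.*

1. *For every scale $\lambda\ge\lambda_{h-1}$,* Read$(J,\lambda)$ *returns a $2h$-reading of $v(J)$.*
2. *Let $x=v(J)-v(P)$. If* Compare$(J,P)$ *returns "worse", then $x>0$. If it returns "better", then $x<0$. If it returns "tie", then $|x|\le\lambda_h/2$.*
3. Select$(I)$ *returns a light child $\hat J$ with $\min_{\hat J}\ell\le\min_I\ell+\lambda_h$, and no optimal child lies to the right of $\hat J$.*

*Proof.* We use induction on $h$.

For Part 1, write $v(J)=e(J)+\varphi$ with $\varphi=\min_J\ell-\ell(r_J)$. If $h=1$, then $|\varphi|\le\gamma\le\lambda$ by Lemma 1, so $0$ is a 1-reading of $\varphi$. If $h>1$, then by induction Select$(J)$ returns a light child $J'$ with $0\le v(J')-\varphi\le\lambda_{h-1}\le\lambda$. Also by induction, Read$(J',\lambda)$ is a $(2h-2)$-reading of $v(J')$. In both cases $z$ is a $(2h-1)$-reading of $\varphi$. Adding the output of Edge proves Part 1.

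For Part 2, we claim that $|x|\le16d\lambda$ whenever the loop reaches scale $\lambda$. This holds at $\lambda=H$ because $0\le\ell\le H+1$ on $[0,H]$. Suppose it holds at $\lambda$. By Part 1, $z$ is congruent to an integer within $4d$ of $x/\lambda$. That integer has absolute value at most $20d<Q/2$, so it equals $z$.

Hence $z>4d$ implies $x>0$, and $z<-4d$ implies $x<0$. Otherwise $|x|\le8d\lambda$, which is the claim at the next scale. If the loop finishes, then $|x|\le8d\lambda_{h-1}\le\lambda_h/2$.

For Part 3, the rightmost child has $p=0$, and every other child that enters a comparison has passed Screen. So only light children are compared or returned. In the first loop $v(P)$ never increases. An optimal child is always accepted and is never declared worse. Once one has been examined, we therefore have $\min_P\ell\le\min_I\ell+\lambda_h/2$.

For the same reason, the second loop stops no later than at the rightmost optimal child. By Part 2 the child that it returns satisfies $v(\hat J)\le v(P)+\lambda_h/2$. □

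*Proof (of Theorem 1).* Pad every call with idle rounds, so that its length depends only on the routine and the height. Replace skipped calls by idle rounds of the same length. An early return records its result, sets a flag and idles. The position in the program and all loop indices, at every level of the recursion, are then functions of the round number and need not be stored. The arguments of a call are determined by these and by the variables of its callers.

*States.* Let $W_h$ bound the number of states used by Read or Screen on a child of a node of height $h$. A call to Select on that node stores:

- a pointer to a child, which also holds the result;
- a flag for early return;
- the status of the current comparison (screened out, undecided, better or worse);
- one residue.

It therefore uses at most $8QBW_h$ states.

Read has three successive stages. It runs Select, then holds a pointer while running Read one level down, and then holds a residue while running Edge. With $W_0=0$, (3) lets us take
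$$W_h\le\max\{8QBW_{h-1},\ 4Q^2\Lambda B^h\},\qquad\text{so}\qquad W_h\le Q\Lambda(8QB)^h.$$
While Search runs Select at height $h$, it also stores one of $B^{d-h}$ nodes. In total it uses at most $Q\Lambda(8QB)^{d+1}$ states.

*Samples.* Let $k=1+d\log_2B$ be the number of scales, and let $T_h$ bound the length of Read or Screen on a child of a node of height $h$. Select on that node has length at most $2B(1+2k)T_h\le6kBT_h$. With $T_0=0$, (3) lets us take
$$T_h\le7kBT_{h-1}+4\Lambda B^h/\gamma,\qquad\text{so}\qquad T_h\le4\Lambda(8kB)^h/\gamma.$$
Since $1/\gamma\le B^d$, Search uses at most $4d\Lambda(8kB)^{d+1}B^d$ samples.

The minimality of $B$ gives $B^d\le2H(2Q)^d/\varepsilon$. Hence $k=O(\log n)$, and each of $B$, $\Lambda$, $(8Q)^{d+1}$ and $(8k)^{d+1}$ is at most $\exp(O(\sqrt{\log n\log\log n}))$. Both resource bounds follow for a suitable $C_0$.

*Correctness.* For large $n$ there are at most $\Gamma n^2\le n^3$ calls to primitives. Given the past, each errs with probability at most $2n^{-6}$. So with probability at least $1-n^{-2}$ none errs. On this event Lemmas 1 and 4 give
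$$\ell(\hat y)\le\min_{[0,H]}\ell+\sum_{h=1}^d\lambda_h+\gamma\le\min_{[0,H]}\ell+2\lambda_d\le\min_{[0,H]}\ell+\varepsilon.$$
Finally, the descent preserves the inequality $r_I\ge y^\circ$. If $y^\circ\in I$, then a child containing $y^\circ$ is optimal, and Part 3 of Lemma 4 applies. Otherwise all of $I$ lies to the right of $y^\circ$. □

### 3.1 Lower Bound

Theorem 1 might suggest that about $\sqrt n$ states are enough for regret close to $\sqrt n$. The next theorem shows that they are not. It also applies to partial information, since a learner with full information can censor its own observations.

**Theorem 2.** *For all $n,M\ge1$ and every $M$-state learner with full information, there is an arrival distribution on three positive real numbers such that*
$$\mathbb E[R_n]\ge\frac{\omega-\beta}{640}\max\Big\{\frac nM,\ \frac{n^{2/3}}{M^{1/6}},\ \sqrt n\Big\}.$$

The construction has an offset that is easy to learn but takes memory to store, and a sign that is hard to learn. By Lemma 2, learning the sign requires spending time in unlikely states. For a typical offset only a few states act accurately, and a few unlikely states cannot account for much time.

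*Proof.* Fix $\Delta\in(0,1/2]$. Let $a$ be uniform on $(0,1/4]$, and let $\sigma$ be an independent uniform sign. Given $(a,\sigma)$, the arrival time equals
$$a,\quad a+\tfrac12,\quad a+3\qquad\text{with probabilities}\qquad\tfrac12,\quad\tfrac{1+\sigma\Delta}4,\quad\tfrac{1-\sigma\Delta}4.$$
Let $\bar R$ be the expected regret averaged over $(a,\sigma)$. It suffices to prove each of the three bounds for $\bar R$, with a suitable $\Delta$.

Put $L_\sigma=a+1/2-\sigma\Delta/4$. The expected loss is
$$\ell_{a,\sigma}(y)=\begin{cases}1+y,&y<a;\\ a+\frac12+\frac12(y-a),&a\le y<a+\frac12;\\ L_\sigma+\frac{1-\sigma\Delta}4(y-a-\frac12),&a+\frac12\le y<a+3;\\ L_\sigma+\frac38(1-\sigma\Delta),&y\ge a+3.\end{cases}\tag{4}$$
The optimal action is $a+1/2$ if $\sigma=1$, and $a$ if $\sigma=-1$.

*Step 1: each state suits few offsets.* Let $g_a(y)=\min_\sigma(\ell_{a,\sigma}(y)-\ell^*_{a,\sigma})$. By (4), if $g_a(y)\le\rho<3/16$, then
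$$y-a\in[0,2\rho]\cup[\tfrac12,\tfrac12+8\rho].$$
Hence $\mathbb P_a\{g_a(y)\le\rho\}\le40\rho$ for every $y$ and every $\rho>0$, the bound being trivial for $\rho\ge3/16$.

Let $c_{t,s}(a)$ be the mean of $g_a(Y)$ when $Y$ is drawn by the learner's rule for state $s$ in round $t$. This rule does not depend on $(a,\sigma)$. If $c_{t,s}(a)\le\rho$, then $g_a(Y)\le2\rho$ with probability at least $1/2$, by Markov's inequality. Fubini's theorem now gives
$$\mathbb P_a\{c_{t,s}(a)\le\rho\}\le160\rho.\tag{5}$$
Let $\pi_t^a(s)=\mathbb P\{S_t=s\mid a\}$, which averages over the sign. By the definition of $g_a$,
$$\bar R\ge\mathbb E_a\sum_{t=1}^n\sum_{s=1}^M\pi_t^a(s)\,c_{t,s}(a).\tag{6}$$
In each round, (5) and a union bound show that $\min_sc_{t,s}(a)>1/(320M)$ with probability at least $1/2$. Therefore $\bar R\ge n/(640M)$.

*Step 2: the sign must be learned.* Assume from now on that $\bar R<n\Delta/32$. By (4), an action below $a+1/2$ has excess loss at least $\Delta/4$ when $\sigma=1$. Every other action has excess loss at least $\Delta/4$ when $\sigma=-1$.

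Given $a$, the expected regret in round $t$ is thus at least $(\Delta/8)(1-\mathrm{TV}(S_t))$, where the distance is computed conditionally on $a$. If $\mathrm{TV}(S_t)<1/2$ for all $t\le n$, then the regret given $a$ is at least $n\Delta/16$. By our assumption this holds for at most half of the offsets. Lemma 2 applies to each of the others, so
$$K\doteq\mathbb E_a\sum_{t,s}\pi^a_t(s)\mathbb 1\{\pi^a_t(s)\le4\Delta\}\ge\frac1{128\Delta^2}.\tag{7}$$

*Step 3: unlikely states are expensive.* Clearly $K\le n$. With $\rho=1/(128\sqrt M)$ we also have
$$\begin{aligned}K&\overset{(a)}\le\mathbb E_a\sum_{t,s}\Big(4\Delta\,\mathbb 1\{c_{t,s}(a)\le\rho\}+\frac{\pi_t^a(s)\,c_{t,s}(a)}\rho\Big)\\&\overset{(b)}\le640\,nM\Delta\rho+\frac{\bar R}\rho\ \overset{(c)}\le\ 9n\Delta\sqrt M.\end{aligned}$$
Here (a) separates the cases $c_{t,s}(a)\le\rho$ and $c_{t,s}(a)>\rho$, (b) uses (5) and (6), and (c) uses the assumption on $\bar R$.

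Together with (7), these two bounds give
$$128\,n\Delta^2\ge1\qquad\text{and}\qquad1152\,n\sqrt M\,\Delta^3\ge1.$$
For $\Delta=\frac1{12}\max\{n^{-1/2},\,n^{-1/3}M^{-1/6}\}$, at least one of them is false. For this $\Delta$ the assumption therefore fails, and
$$\bar R\ge\frac{n\Delta}{32}=\frac1{384}\max\{\sqrt n,\ n^{2/3}M^{-1/6}\}.\qquad\square$$

## 4 Partial Information

We now match Theorem 2 using only censored observations. The learner runs Search with increasing accuracy. It cannot always afford to hold its current waiting time while doing so, and it makes room in two ways.

First, during a search it keeps only a coarse version of that waiting time, rounded up to a grid of about $\sqrt M$ points. This is the resolution suggested by Step 3 above.

Second, it divides the coarse grid into groups and gives each group its own time slot. During a search the clock then identifies the group, and only the position within the group is stored. This exchange of time for states is in the spirit of the narrow programs for the coin problem in [2].

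Censoring is handled by an idea from the optimistic algorithm of [7]: with high probability, the learner never waits less than the best action in $[0,H]$.

**Algorithm 2** Waiting with $M$ states

```
Input: n and M                  // H and Γ are as in Theorem 1
ε* ← max{3Γ/M, n^(−1/3) M^(−1/6), n^(−1/2)}
if n < n_0 or ε* > 1/2 then play 0 in every round and stop
q ← ⌈√M⌉,  A ← {H/q, 2H/q, ..., H},  y_0 ← H,  j* ← ⌊log_2(1/ε*)⌋
for j = 1, ..., j* do
    g_j ← ⌊M / (3Γ 2^j)⌋
    partition A into ⌈q/g_j⌉ fixed groups of size at most g_j
    phase j consists of one slot of Γ 4^j rounds for each group
    let ȳ be y_{j−1} rounded up to A
    before the slot of the group containing ȳ: play y_{j−1}
    during that slot: forget y_{j−1}, play ȳ and run Search(2^(−j)),
        treating each censored arrival as ∞; call the output y_j
    after that slot: play y_j
play y_{j*} in all remaining rounds
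```

Play stops after round $n$, whether or not all phases have been completed.

**Theorem 3.** *There is a universal constant $C$ such that, for all $n\ge3$ and $M\ge1$, Algorithm 2 is an $M$-state learner with partial information, and for every arrival distribution*
$$\mathbb E[R_n]\le(\omega-\beta)\,e^{C\sqrt{\log n\log\log n}}\,\psi(n,M).$$

*Proof.* Write $\psi=\psi(n,M)$ and note that $n\varepsilon^*\le3\Gamma\psi$. Playing $0$ throughout has regret at most $n$. This settles the case $\varepsilon^*>1/2$, and also the case $n<n_0$ if $C$ is large enough. In the remaining case $2^{-j}\in[\varepsilon^*,1/2]$ in every phase, so Theorem 1 applies.

*States.* In phase $j$, Search uses at most $\Gamma2^j\le\Gamma/\varepsilon^*\le M/3$ states. In particular $g_j\ge1$. The output $y_j$ is a function of the final state of Search, so it takes at most $M/3$ values.

In any given round, a learner whose slot has not begun stores $y_{j-1}$, and a learner whose slot has ended stores $y_j$. A learner that is searching stores the state of Search and the position of $\bar y$ in the current group, which together take at most $g_j\Gamma2^j\le M/3$ values. The three cases need at most $M$ states in all.

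*Accuracy.* Fix a minimiser $y^\circ$ of $\ell$ on $[0,H]$. Then $y_0\ge y^\circ$. Suppose that $y_{j-1}\ge y^\circ$, so that also $\bar y\ge y^\circ$.

Given the earlier phases, Search receives independent copies of the variable $X'$ that equals $X$ if $X\le\bar y$ and $\infty$ otherwise. Let $\ell'$ be the expected loss under $X'$. We have $\ell'=\ell$ on $[0,\bar y]$. We also have $\ell'\ge\ell$ everywhere, because the loss is non-decreasing in the arrival time. Hence $y^\circ$ minimises $\ell'$ on $[0,H]$.

By Theorem 1, with conditional probability at least $1-n^{-2}$,
$$y_j\ge y^\circ\qquad\text{and}\qquad\ell(y_j)\le\ell'(y_j)\le\ell(y^\circ)+2^{-j}.\tag{8}$$
So (8) holds in all completed phases, except on an event of probability at most $j^*/n^2$. That event contributes at most $j^*(H+1)/n=O(1)$ to the expected regret. By Lemma 1, comparing with $\ell(y^\circ)$ in place of $\ell^*$ changes the regret by at most $1$.

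*Regret.* Assume (8). Since $g_j\ge M/(6\Gamma2^j)$ and $q\le2\sqrt M$, phase $j$ has length
$$n_j\le\Gamma4^j\Big(1+\frac{12\Gamma2^j}{\sqrt M}\Big).$$
The losses of $y_{j-1}$ and $y_j$ exceed $\ell(y^\circ)$ by at most $2H2^{-j}$. For $y_0$ this follows from Lemma 1, and otherwise from (8). By Lemma 1 again, rounding up to $\bar y$ adds at most $H/\sqrt M$, and this is paid in only one slot. The regret of phase $j$ relative to $y^\circ$ is therefore at most
$$2H2^{-j}n_j+\frac{H\Gamma4^j}{\sqrt M}\le25H\Gamma^2\Big(2^j+\frac{4^j}{\sqrt M}\Big).$$
Each round after the last phase costs at most $2^{-j^*}\le2\varepsilon^*$. Summing over the phases,
$$\mathbb E[R_n]\le50H\Gamma^2\Big(\frac1{\varepsilon^*}+\frac1{(\varepsilon^*)^2\sqrt M}\Big)+2n\varepsilon^*+O(1)\le(100H\Gamma^2+6\Gamma)\psi+O(1),$$
where the last step uses $\varepsilon^*\ge n^{-1/2}$ and $\varepsilon^*\ge n^{-1/3}M^{-1/6}$. The definitions of $H$ and $\Gamma$ give the result. □

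## 5 Conclusions

For learners with a free clock and a known horizon, we determined the minimax regret of the waiting problem for every number of states, up to a factor $n^{o(1)}$. To this accuracy censoring costs nothing, whatever the memory. Regret $n^{1/2+o(1)}$ takes $(1+o(1))\log_2n$ bits, twice as many as are needed to find a waiting time of the corresponding accuracy.

Two questions remain. The first is whether the factor $\exp(O(\sqrt{\log n\log\log n}))$ can be made polylogarithmic. It comes from the recursion in Algorithm 1, which was designed to establish the exponents and is unlikely to be practical.

The second concerns learners that must store their own clock. Theorem 2 applies to them unchanged, and storing the round number multiplies the number of states of Algorithm 2 by $n$. The memory that they need for regret $n^{1/2+o(1)}$ is therefore between $(1-o(1))\log_2n$ and $(2+o(1))\log_2n$ bits. We do not know the correct constant.
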